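\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Her}{\mathscr{H}_{q,t}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Even Codes in the Hermitian Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MacWilliams Identity for Hermitian matrices is written in powers of $-q$, so codewords of even and odd rank enter it with different signs. This paper asks how large an $\F_q$-linear code of $t\times t$ Hermitian matrices over $\F_{q^2}$ can be if every codeword has even rank. Matrices with two zero diagonal blocks give such a code of dimension $\lfloor t^2/2\rfloor$. For $q\geq 32$ and every $t$, we prove that this is the largest possible dimension and that the code attaining it is unique up to equivalence. We also bound the dimension by $\lfloor t^2/2\rfloor+11$ for $q\geq4$, and by $t^2/2+4t$ for every $q$. Hence, over every finite field, the largest rate of an even code tends to $1/2$. For $q=2$ and $t=3,4,5$ we give further even codes of dimension $\lfloor t^2/2\rfloor$.
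\end{abstract}

\section{Introduction}

Error-correcting codes whose weights share a common divisor have been studied since the beginning of coding theory. In the binary Hamming metric it costs almost nothing to make all weights even, as one parity check is enough. Over other fields the cost is greater: Ward \cite{Ward} showed that a divisor coprime to the field size forces the coordinates of the code to be repeated.

The rank metric was introduced into coding theory by Delsarte \cite{DelsarteBilinear} and Gabidulin \cite{Gabidulin}. Divisible codes in this metric were studied by Polverino, Santonastaso, Sheekey and Zullo \cite{PSSZ}, who asked when an $\F_{q^m}$-linear divisible code comes from matrices over a larger field.

For Hermitian matrices of order $t$, Schmidt \cite{Schmidt} proved that an additive code of minimum distance $d$ has at most $q^{t(t-d+1)}$ codewords. Santonastaso and Zhou \cite{SZ} have recently completed the proof that this bound is always attained. Friedlander \cite{Friedlander} expressed the MacWilliams Identity for these codes as a functional transformation in a negative-$q$ algebra and derived its moments. The negative base makes parity matter throughout the theory. For instance, the parameters of a maximum code determine its weight distribution when $d$ is odd, but need not do so when $d$ is even.

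This suggests looking at the codes on which the sign cannot be seen, those for which $(-q)^{R(H)}=q^{R(H)}$ for every codeword $H$, where $R$ denotes rank. We call them \emph{even} codes and ask for their largest dimension. Schmidt's bound with $d=2$ gives $t(t-1)$, and Delsarte's bound in terms of the number of distances \cite{DelsarteThesis} gives about $3t^2/4$. The closest work we know of concerns a single non-zero rank $r$. Dumas, Gow and Sheekey \cite{DGS} proved that the largest dimension is then $r$ for odd $r$ and $2t-r$ for even $r$ (see also \cite{GLSV}), which answers the question for $t\leq 3$. Gow \cite{Gow} has studied bounds for spaces of bilinear forms in terms of their number of ranks. We have not found the question itself in the literature.

In this paper we prove that an $\F_q$-linear even code $\cC$ of order $t$ satisfies
\begin{equation}\label{eq:summary}
\dim\cC\leq
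\begin{cases}
\lfloor t^2/2\rfloor & \text{if } q\geq 32,\\
\lfloor t^2/2\rfloor+11 & \text{if } q\geq 4,\\
t^2/2+4t & \text{for every } q.
\end{cases}
\end{equation}
The dimension $\lfloor t^2/2\rfloor$ occurs for all $q$ and $t$, and for $q\geq32$ it occurs for only one code up to equivalence. The conditions on $q$ do not depend on $t$.

The sections are arranged as follows. Section \ref{sec:prelim} fixes notation and describes the basic example. Section \ref{sec:isotropic} uses the first eigenvalue of the association scheme to show that the dual of an even code has many matrices of rank one and two. Section \ref{sec:every} uses those of rank one to prove the third bound in \eqref{eq:summary}. Section \ref{sec:flags} counts both kinds along a random flag of subspaces. Section \ref{sec:maximum} deduces the first two bounds and the uniqueness statement, and gives the examples for $q=2$.

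For $q<32$ and $t\geq4$ we do not determine the exact maximum. We know of no even code, over any finite field, of dimension greater than $\lfloor t^2/2\rfloor$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hermitian Matrices and Codes}

Let $q$ be a prime power, $b=-q$ and $V=\F_{q^2}^t$. Throughout,
\[
m=\lfloor t/2\rfloor,\qquad g=\lceil t/2\rceil .
\]
The $\F_{q^2}$-subspaces of $V$ of dimension $1$, $2$ and $3$ are called points, lines and planes. We write $\overline{x}=x^q$, and $\dag$ for the conjugate transpose. The Hermitian matrices of order $t$ form an $\F_q$-space $\Her$ of dimension $t^2$, with the non-degenerate inner product $\langle H,J\rangle=\operatorname{Tr}(HJ)$. Dimensions of spaces of Hermitian matrices are taken over $\F_q$.

A \textbf{\textit{code}} of order $t$ is an $\F_q$-subspace $\cC\subseteq\Her$, and we always write $\cD=\cC^\perp$ for its dual. A codeword $H$ is identified with the form $H(x,y)=x^\dag Hy$. The codes $\cC$ and $P^\dag\cC P$, for $P$ invertible, are \textbf{\textit{equivalent}}. We use freely that Hermitian forms can be diagonalised and that the norm and trace from $\F_{q^2}$ to $\F_q$ are surjective.

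\begin{defn}
The set of \textbf{\textit{isotropic vectors}} of $\cC$ is
\[
Z=\{v\in V \mid H(v,v)=0 \text{ for all } H\in\cC\}=\{v\in V\mid vv^\dag\in\cD\}.
\]
A point is isotropic if it is contained in $Z$.
\end{defn}

\subsection{Even Codes and Block Codes}

\begin{defn}
A code is \textbf{\textit{even}} if all its codewords have even rank.
\end{defn}

\begin{exmp}
If $V=V_1\oplus V_2$, the \textbf{\textit{block code}} $\cB(V_1,V_2)$ consists of the Hermitian forms whose restrictions to $V_1$ and to $V_2$ are zero. In a suitable basis these are the matrices
\[
\begin{pmatrix}0&A\\A^\dag&0\end{pmatrix},
\]
of rank $2R(A)$, so the code is even. Its set of isotropic vectors is $V_1\cup V_2$. We call it \textbf{\textit{balanced}} if $V_1$ and $V_2$ have dimensions $m$ and $g$ in some order. Its dimension is then $2mg=\lfloor t^2/2\rfloor$.
\end{exmp}

\subsection{Shortening}

\begin{defn}
For a non-zero $u\in V$ let
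\[
\cT_u=\{uw^\dag+wu^\dag\mid w\in V\},\qquad \tau(u)=\dim(\cD\cap\cT_u).
\]
The \textbf{\textit{shortened code}} $\cC_u=\{H\in\cC\mid Hu=0\}$ is regarded as a code of order $t-1$ on $V/\pt{u}$.
\end{defn}

In a basis beginning with $u$, the space $\cT_u$ consists of the Hermitian matrices supported on the first row and column. The dual of $\cC_u$ is obtained from $\cD$ by deleting that row and column. Hence
\begin{equation}\label{eq:shorten}
\dim\cC_u^\perp=\dim\cD-\tau(u),\qquad \dim\cC_u=\dim\cC-(2t-1)+\tau(u).
\end{equation}
Shortening preserves evenness, and isotropic vectors of $\cC$ project to isotropic vectors of $\cC_u$.

\subsection{Two Results on Matrices of Rank One}

A finite set of non-zero vectors is \textbf{\textit{connected}} if it cannot be divided into two non-empty parts whose spans intersect trivially. Every finite set of non-zero vectors has a partition into connected sets whose spans form a direct sum. The first result is a case of the splitting theorem of Lovitz and Petrov.

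\begin{thm}[{\cite[Theorem 6]{LP}}]\label{thm:split}
Over any field, let $\{x_a\otimes y_a\}$ be a connected set of non-zero tensors. If the $x_a$ and the $y_a$ span spaces of dimensions $d_1$ and $d_2$, then the tensors span a space of dimension at least $d_1+d_2-1$.
\end{thm}

The second is B\'ezout's inequality \cite[Example 12.3.1]{Fulton}, applied to the Segre variety.

\begin{thm}\label{thm:bezout}
Over an algebraically closed field, intersect the projective variety of $d\times d$ matrices of rank one with a linear subspace. The degrees of the irreducible components of the intersection have sum at most $\binom{2d-2}{d-1}$.
\end{thm}

\section{Isotropic Vectors and Partners}\label{sec:isotropic}

\subsection{The First Eigenvalue on an Even Code}

Let $\chi$ be a non-trivial additive character of $\F_q$. It is well known (see \cite[Section 3]{GLSV}) that $\sum_{v\in V}\chi(H(v,v))=b^{2t-R(H)}$. For $J\in\Her$, let $N(J)$ be the number of $v\in V$ with $vv^\dag-J\in\cD$. Orthogonality of characters gives
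\begin{equation}\label{eq:N}
N(J)=\frac1{|\cC|}\sum_{H\in\cC}b^{2t-R(H)}\chi(-\langle H,J\rangle).
\end{equation}
For $J=0$ this is the rank one coefficient of the MacWilliams Identity \cite{Friedlander}, and it is the count behind the constant rank bounds in \cite{DGS,GLSV}. Part 3 below is an instance of Ward's repetition theorem \cite{Ward}.

\begin{prop}\label{prop:first}
Let $\cC$ be an even code of order $t\geq2$. Then
\begin{enumerate}
\item $|Z|>q^{2g}$;
\item $N(J)\leq|Z|$ for every $J\in\Her$;
\item $q^2-1$ divides $N(J)$ for every $J\notin\cD$.
\end{enumerate}
\end{prop}

\begin{proof}
As $\cC$ is even, we may replace $b$ by $q$ in \eqref{eq:N}. Thus $|Z|=N(0)$ is the average of the numbers $q^{2t-R(H)}$. Each is at least $q^{2g}$, and the one for $H=0$ is larger. This proves 1, and the triangle inequality proves 2. If $J\notin\cD$ then $\sum_{H\in\cC}\chi(-\langle H,J\rangle)=0$, so
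\[
\frac{|\cC|\,N(J)}{q^2-1}=\sum_{H\in\cC}\frac{q^{2t-R(H)}-1}{q^2-1}\,\chi(-\langle H,J\rangle).
\]
This is a rational algebraic integer, and $|\cC|$ is coprime to $q^2-1$, which proves 3.
\end{proof}

\subsection{Partners and Special Lines}

\begin{defn}
Two points belong to the same \textbf{\textit{class}} if the same codewords vanish on them. Distinct points in one class are \textbf{\textit{partners}}. A line is \textbf{\textit{special}} if it is the column space of a matrix in $\cD$.
\end{defn}

Distinct points $\pt v$ and $\pt w$ are partners exactly when $w$ can be rescaled so that $vv^\dag-ww^\dag\in\cD$. In particular, partners span a special line.

\begin{cor}\label{cor:partners}
Let $q\geq4$ and let $\cC$ be an even code of order $t\geq3$.
\begin{enumerate}
\item Every class has at least $3$ and at most $|Z|/(q+1)$ points.
\item If $\tau(u)\leq 2g-2$, then $\pt u$ lies on at most $|Z|/q$ special lines.
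\end{enumerate}
\end{cor}

\begin{proof}
(1) The isotropic points form one class, of size $(|Z|-1)/(q^2-1)>q^2$. If $v\notin Z$, the class of $\pt v$ has size $N(vv^\dag)/(q+1)$. By Proposition \ref{prop:first}, this is a positive multiple of $q-1$ and is at most $|Z|/(q+1)$.

(2) Let $E\in\cD$ have column space $\pt{u,w}$, and write $E=\alpha uu^\dag+\beta uw^\dag+\overline\beta wu^\dag+\gamma ww^\dag$. If $\gamma=0$ then $E\in\cT_u$, and at most $(q^{\tau(u)}-1)/(q-1)$ lines arise in this way. If $\gamma\neq0$, completing the square gives $E=\alpha'uu^\dag+\gamma w'w'^\dag$ with $\alpha'\neq0$, so the line contains a partner of $\pt u$. Since $q^{\tau(u)}<|Z|/q^2$, the total is at most
\[
\frac{|Z|}{q^2(q-1)}+\frac{|Z|}{q+1}\leq\frac{|Z|}{q}.\qedhere
\]
\end{proof}

\section{A Bound over Every Field}\label{sec:every}

We shorten repeatedly, each time merging as many isotropic points as possible.

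\subsection{Projecting Isotropic Points}

Let $\cZ$ be a set of isotropic points and let $K$ be a subspace of $V$. Write $\cZ/K$ for the set of images in $V/K$ of the points of $\cZ$ not contained in $K$. The \textbf{\textit{loss}} at $K$ is $\lambda(K)=|\cZ|-|\cZ/K|$.

\begin{lem}\label{lem:loss}
For every point $\pt u$ and every line $\ell$,
\[
\lambda(\pt u)\leq\frac{q^{\tau(u)}-1}{q-1},\qquad \lambda(\ell)\leq\sum_{\text{points }P\subset\ell}\lambda(P).
\]
\end{lem}

\begin{proof}
Suppose that a line through $\pt u$ meets $\cZ\setminus\{\pt u\}$ in $\pt{v_0},\dots,\pt{v_s}$, so that it contributes $s$ to $\lambda(\pt u)$. Scale the vectors so that $v_i-v_0\in\pt u$. The $s$ matrices $v_iv_i^\dag-v_0v_0^\dag$, for $i\geq1$, lie in $\cD\cap\cT_u$ and have that line as their column space. No two are proportional, because three distinct points give linearly independent matrices of rank one. If $\pt u\in\cZ$, it contributes one more to the loss, and we use $uu^\dag$ as well. We have found $\lambda(\pt u)$ distinct one-dimensional subspaces of $\cD\cap\cT_u$, which proves the first inequality.

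A point of $\cZ$ on $\ell$ contributes one to each side of the second inequality. Suppose that a plane through $\ell$ contains exactly the points $P_0,\dots,P_s$ of $\cZ$ outside $\ell$, and so contributes $s$ to $\lambda(\ell)$. For $P\subset\ell$, let $s_P$ of the points $P_1,\dots,P_s$ lie on the line $P+P_0$. That line contributes $s_P$ to $\lambda(P)$, and $\sum_Ps_P=s$. Different planes use different lines, so the inequality follows.
\end{proof}

\subsection{The Rate of an Even Code}

\begin{thm}\label{thm:every}
For every prime power $q$, an even code of order $t$ has dimension at most $t^2/2+4t$.
\end{thm}

\begin{proof}
We prove the equivalent statement $\dim\cD\geq\sum_{i=1}^t(i-9/2)$ by induction on $t$. It is trivial for $t\leq1$, so let $t\geq 2$. All logarithms are to base $q$.

Let $\cZ_0$ be the set of all isotropic points. Given $\cZ_j$, choose a point $\pt{u_j}$ whose loss $\lambda_j$ is largest, shorten the current code at $u_j$, and put $\cZ_{j+1}=\cZ_j/\pt{u_j}$. Let $\tau_j$ be the value of $\tau(u_j)$ in the code being shortened, and put
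\[
M_j=1+(q^2-1)|\cZ_j|,\qquad x_j=\log M_j-(t-j).
\]
We have $x_0>0$ by Proposition \ref{prop:first}, and $x_t=0$. Let $n$ be the least index with $x_n\leq0$. By \eqref{eq:shorten} and the inductive hypothesis, it is enough to show that
\begin{equation}\label{eq:goal}
\sum_{j<n}\tau_j\geq\sum_{j<n}(t-j-9/2).
\end{equation}

For $j<n$ write $M_{j+1}=(1-\varepsilon_j)M_j$. The set $\cZ_j$ is non-empty, and a projection from a point is $q^2$-to-one on vectors, so $0<\varepsilon_j\leq1-q^{-2}$. Put
\[
e_j=x_{j+1}-x_j=1+\log(1-\varepsilon_j)\in[-1,1),\qquad y_j=\log(1+1/\varepsilon_j).
\]
Since $\varepsilon_jM_j=(q^2-1)\lambda_j$, Lemma \ref{lem:loss} gives
\begin{equation}\label{eq:reward}
\tau_j\geq t-j+x_j+\log\varepsilon_j-\log(q+1).
\end{equation}

Claim: $y_{j+1}\geq y_j-1-e_j$ whenever $j+1<n$.

Two successive projections form a projection from a line. So Lemma \ref{lem:loss} and the choice of $u_j$ give $\lambda_j+\lambda_{j+1}\leq(q^2+1)\lambda_j$. With $r=1/\varepsilon_j$ and $r'=1/\varepsilon_{j+1}$, this says that $q^2r'\geq r-1$. Also $r,r'\geq r_0=q^2/(q^2-1)$. The claim is equivalent to
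\[
q^2(1+r')\geq\frac{r(r+1)}{r-1}=r+2+\frac2{r-1}.
\]
If $r\geq3$, the right hand side is at most $r+3\leq q^2(1+r')$. On $[r_0,3]$ it is convex, with end values $q^2(1+r_0)$ and $6$, so it is at most $q^2(1+r_0)$. This proves the claim.

Define $y_n=y_{n-1}-1-e_{n-1}$, and put $F_j=x_j^2/2+x_jy_j$ for $j\leq n$. For $j<n$ we have
\[
F_{j+1}\geq\tfrac12(x_j+e_j)^2+(x_j+e_j)(y_j-1-e_j)=F_j-x_j+e_jy_j-e_j-\tfrac12e_j^2.
\]
Here we used the claim and $x_{j+1}>0$ if $j+1<n$, and there is equality if $j+1=n$. Adding \eqref{eq:reward} gives $\tau_j+F_{j+1}-F_j\geq t-j-\delta_j$, where
\[
\delta_j=\log(q+1)+\log\varepsilon_j\log(1-\varepsilon_j)+e_j\bigl(1-\log(1+\varepsilon_j)\bigr)+\tfrac12e_j^2.
\]
The first term is below $1.6$. As $-\ln s\leq(1-s)/\sqrt s$ on $(0,1)$, the second is at most $1/(2\ln^22)<1.1$. The third is at most $\max(e_j,0)$. Hence $\delta_j\leq4.2$, and $\delta_{n-1}\leq3.2$ because $e_{n-1}<0$.

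Finally $F_0>0$. Also $e_{n-1}\leq x_n\leq0$, so $y_n\geq|x_n|-1$ and $F_n\leq|x_n|-x_n^2/2\leq1/2$. Summing over $j<n$ gives \eqref{eq:goal}.
\end{proof}

\begin{note}
Together with the balanced block code, this shows that for every $q$ the largest value of $\dim\cC/t^2$ for an even code tends to $1/2$ as $t\to\infty$.
\end{note}

\section{Random Flags}\label{sec:flags}

If $\tau(u)\geq2g-1$, then shortening at $u$ lowers the dimension by at most $2m=\lfloor t^2/2\rfloor-\lfloor(t-1)^2/2\rfloor$, which is what an induction needs. This section treats the codes with no such vector. Throughout it, $q\geq4$ and $\cC$ is an even code of order $t\geq3$ with
\begin{equation}\label{eq:small}
\tau(u)\leq2g-2\quad\text{for every non-zero }u\in V.
\end{equation}

\subsection{Counting along a Flag}

Choose $f_1,f_2,\ldots\in V$ independently and uniformly at random, and put
\[
W_i=\{v\in V\mid f_1^\dag v=\dots=f_i^\dag v=0\},\qquad \cD_i=\{E\in\cD\mid Ef_1=\dots=Ef_i=0\}.
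\]
Thus $\cD_i$ consists of the matrices in $\cD$ with column space in $W_i$. Let $a_i=\dim\cD_i-\dim\cD_{i+1}$. We aim for $a_i\geq 2t-2-4i$, because
\begin{equation}\label{eq:sum}
\sum_{i<k}(2t-2-4i)=2k(t-k).
\end{equation}
A point has \textbf{\textit{level}} $i$ if it lies in $W_i$ but not in $W_{i+1}$.

\begin{lem}\label{lem:level}
At most $q^{a_i-1}$ points of level $i$ are isotropic or have a partner in $W_{i+1}$.
\end{lem}

\begin{proof}
Write such a point as $\pt v$ with $f_{i+1}^\dag v=1$. Then $\cD_i$ contains a matrix $E=vv^\dag-ww^\dag$ with $w\in W_{i+1}$, possibly $w=0$, and $Ef_{i+1}=v$. So $v$ lies in the $\F_q$-space $\cD_if_{i+1}$, which has dimension $a_i$. At most $q^{a_i-1}$ vectors of that space satisfy $f_{i+1}^\dag v=1$.
\end{proof}

\begin{lem}\label{lem:isostep}
Let $\zeta_i=(|Z|-1)q^{-2i-2}$. Then $\Pr(q^{a_i-1}\leq\zeta_i/2)\leq4/\zeta_i$.
\end{lem}

\begin{proof}
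The number of isotropic points of level $i$ is a sum of pairwise independent indicator variables. Its mean is $\zeta_i$, so its variance is at most $\zeta_i$. Apply Chebyshev's inequality and Lemma \ref{lem:level}.
\end{proof}

Lemma \ref{lem:isostep} is effective when $Z$ is large. When $Z$ is small, few special lines pass through any one point, and we use partners instead.

\begin{lem}\label{lem:partnerstep}
For every $i\geq0$,
\[
\Pr(a_i<2t-2-4i)\leq6\left(q^{-2i-2}+|Z|\,q^{2i+3-2t}+q^{2i+4-t}\right).
\]
\end{lem}

\begin{proof}
We may assume that $2i+4\leq t$. By Corollary \ref{cor:partners}, the points of each class can be arranged in a cycle of length at least three. Fix these cycles. An \emph{arc} is an ordered pair $(P,P')$ of neighbours; its \emph{head} is $P'$ and its line is $P+P'$. The number of arcs is
\[
A=2(q^{2t}-1)/(q^2-1)\geq2(q^2+1)q^{2t-4}.
\]

First we count pairs of arcs whose lines meet. Let $w(\ell)\leq2(q^2+1)$ be the number of arcs with line $\ell$. For points $P$ and lines $\ell$ put
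\[
L(P)=\sum_{\ell\supset P}w(\ell),\qquad S(\ell)=\sum_{P\subset\ell}L(P),\qquad \Sigma=\sum_PL(P)^2=\sum_\ell w(\ell)S(\ell).
\]
At most $\Sigma$ ordered pairs of arcs have lines that meet. The line of an arc is special, so $L(P)\leq\Lambda=2(q^2+1)|Z|/q$ by \eqref{eq:small} and Corollary \ref{cor:partners}. Two distinct points lie on just one line, so
\[
\sum_\ell\max(S(\ell)-\Lambda,0)^2\leq\sum_\ell\ \sum_{\substack{P,P'\subset\ell\\P\neq P'}}L(P)L(P')\leq\Bigl(\sum_PL(P)\Bigr)^2=(q^2+1)^2A^2.
\]
As $\sum_\ell w(\ell)^2\leq2(q^2+1)A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Sigma}
\frac{\Sigma}{A^2}\leq\frac\Lambda A+(q^2+1)\sqrt{\frac{2(q^2+1)}A}\leq|Z|\,q^{3-2t}+(q^2+1)q^{2-t}.
\end{equation}

Say that $(P,P')$ \emph{succeeds} if $P$ has level $i$ and $P'\subseteq W_{i+1}$. This has probability $p=(1-q^{-2})q^{-4i-2}$. So the number $Y$ of successful arcs has mean $\mu=Ap=2(q^{2t}-1)q^{-4i-4}$. To bound $\mathbb EY^2$, divide the ordered pairs of arcs into four kinds.
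\begin{itemize}
\item Pairs with the same head contribute at most $2\mu$, since each point is the head of two arcs.
\item Arcs with different heads and the same line cannot both succeed.
\item Arcs whose lines do not meet succeed independently. These pairs contribute at most $\mu^2$.
\item Suppose the heads differ and the lines span a plane. If both arcs succeed, the plane lies in $W_i$ and $f_{i+1}^\dag$ vanishes on both heads. This has probability $q^{-6i-4}=p^2q^{2i}(1-q^{-2})^{-2}$.
\end{itemize}
Hence
\begin{equation}\label{eq:second}
\frac{\mathbb EY^2}{\mu^2}\leq1+\frac2\mu+\frac{q^{2i}}{(1-q^{-2})^2}\cdot\frac\Sigma{A^2}.
\end{equation}

Let $X\leq Y$ be the number of points at which a successful arc begins. The two arcs from a point both succeed with probability $0$ if they have the same line, and $pq^{-2i-2}$ otherwise. Thus $\mathbb EX\geq(1-q^{-2i-2}/2)\mu\geq31\mu/32$. Our assumptions give $2/\mu\leq0.01\,q^{2i+4-t}$ and $(1+q^{-2})(1-q^{-2})^{-2}<1.21$. Therefore \eqref{eq:Sigma} and \eqref{eq:second} yield
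\[
\frac{\operatorname{Var}X}{\mu^2}\leq\frac{\mathbb EY^2}{\mu^2}-1+q^{-2i-2}\leq1.3\left(q^{-2i-2}+|Z|\,q^{2i+3-2t}+q^{2i+4-t}\right).
\]
If $a_i<2t-2-4i$, then Lemma \ref{lem:level} gives $X\leq q^{2t-4-4i}\leq0.501\mu$, so $\mathbb EX-X\geq0.467\mu$. Since $1.3/0.467^2<6$, Chebyshev's inequality completes the proof.
\end{proof}

\begin{prop}\label{prop:eleven}
If $q\geq 4$ and \eqref{eq:small} holds, then $\dim\cC\leq\lfloor t^2/2\rfloor+11$.
\end{prop}

\begin{proof}
Let $z$ be the integer with $q^z<|Z|\leq q^{z+1}$, so that $z\geq2g\geq t$. For $0\leq i\leq g-2$ put $h_i=2t-z-2i$.

If $h_i\geq7$, then by Lemma \ref{lem:partnerstep} the inequality $a_i\geq2t-2-4i$ fails with probability at most $6(q^{-2i-2}+2q^{4-h_i})$. These probabilities have sum at most $6(1/15+1/30)=3/5$.

If $h_i\leq6$, we use Lemma \ref{lem:isostep} with $\zeta_i\geq q^{z-2i-2}\geq q^2$. The inequality
\[
a_i\geq z-2i-1=(2t-2-4i)-(h_i-1)
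\]
fails with probability at most $4/\zeta_i$, and these probabilities have sum at most $4/15$.

So some choice of the $f_j$ satisfies all these inequalities. The $h_i$ are distinct and have the same parity, so the terms $h_i-1$ with $h_i\leq6$ have sum at most $5+3+1$. By \eqref{eq:sum},
\[
\dim\cD\geq2(g-1)(t-g+1)-9\geq\lceil t^2/2\rceil-11.\qedhere
\]
\end{proof}

\subsection{Thin Points}

To remove the constant $11$, we stop the flag when about $q^2$ or more isotropic points remain. By \eqref{eq:small}, most of them then lie only on components of dimension at most one. The next lemma shows that a small space of matrices cannot hold so many points of this kind.

\begin{defn}
Let $\cE$ be a subspace of $\Her$. A point $\pt u$ is \textbf{\textit{thin}} for $\cE$ if $uu^\dag\in\cE$ and $\dim(\cE\cap\cT_u)\leq2$.
\end{defn}

\begin{lem}\label{lem:thin}
The number of thin points for $\cE$ is at most $21(q+1)$ if $\dim\cE\leq8$, and at most $71(q+1)$ if $\dim\cE\leq10$.
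\end{lem}

\begin{proof}
Let $\mathbb K$ be the algebraic closure of $\F_{q^2}$. An $\F_q$-basis of $\Her$ is a basis of the space of all $t\times t$ matrices over $\F_{q^2}$ and over $\mathbb K$. So extending scalars preserves dimensions and intersections of subspaces of $\Her$.

Take one matrix $uu^\dag$ for each thin point, and partition these matrices into connected sets whose spans $\cE_1,\cE_2,\ldots$ form a direct sum. Suppose the vectors $u$ in the $j$th set span a subspace $U_j\subseteq V$ of dimension $d_j$. By Theorem \ref{thm:split},
\begin{equation}\label{eq:budget}
\sum_j(2d_j-1)\leq\dim\cE.
\end{equation}

Let $\Gamma_j$ be the variety of rank one matrices in $\mathbb P(\cE_j\otimes\mathbb K)$. It is a linear section of the Segre variety of $U_j\otimes\overline{U_j}$ over $\mathbb K$, so Theorem \ref{thm:bezout} applies with $d=d_j$. The thin points of the $j$th set give distinct $\F_q$-rational points of $\Gamma_j$. The tangent space at $uu^\dag$ to the cone of rank one matrices is $\cT_u\otimes\mathbb K$. Hence each component of $\Gamma_j$ through one of these points is a point or a curve.

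An irreducible curve of degree $e$ over $\mathbb K$ has at most $e(q+1)$ points rational over $\F_q$. Indeed, take the smallest rational linear subspace containing it. The rational points of this subspace are covered by a pencil of $q+1$ rational hyperplanes, and each of these meets the curve in at most $e$ points.

So there are at most $(q+1)\sum_j\binom{2d_j-2}{d_j-1}$ thin points. For $d_j=1,\dots,5$ the binomial coefficient is $1,2,6,20,70$. By \eqref{eq:budget}, the sum is at most $20+1$ if $\dim\cE\leq8$ and at most $70+1$ if $\dim\cE\leq10$.
\end{proof}

\begin{prop}\label{prop:strict}
If $q\geq32$ and \eqref{eq:small} holds, then $\dim\cC<\lfloor t^2/2\rfloor$.
\end{prop}

\begin{proof}
Let $k=g-2$. For $0\leq i<k$ put $\theta_i=(|Z|-1)q^{2i+4-2t}$, so that $\zeta_i=\theta_iq^{2t-6-4i}$. Also put
\[
\nu=\frac{(|Z|-1)q^{-2k}}{q^2-1}>q^2.
\]
We require four events.
\begin{enumerate}
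\item[(a)] \emph{For all $i<k$ with $\theta_i<2$, we have $a_i\geq2t-2-4i$.} For these $i$ we have $|Z|q^{2i+3-2t}\leq2/q$ and $q^{2i+4-t}\leq1/q$. Summing three geometric series in Lemma \ref{lem:partnerstep}, the probability of failure is at most $6(q^{-2}+3/q)/(1-q^{-2})<0.57$.

\item[(b)] \emph{For all $i<k$ with $\theta_i\geq2$, we have $q^{a_i-1}>\zeta_i/2$.} Here $\zeta_i\geq q^{2g-2i-2}\geq q^4$. By Lemma \ref{lem:isostep}, the probability of failure is below $0.01$.

\item[(c)] \emph{More than $7\nu/8$ isotropic points lie in $W_k$.} Their number has mean $\nu$ and variance at most $\nu$. So the probability of failure is at most $64/\nu<0.07$.

\item[(d)] \emph{Fewer than $\nu/6$ isotropic points in $W_k$ fail to be thin for $\cD_k$.} Fix an isotropic point $\pt u$ and condition on $u\in W_k$. Each matrix in $(\cD\cap\cT_u)\setminus\F_q\,uu^\dag$ has a line through $\pt u$ as its column space, so it lies in $\cD_k$ with probability $q^{-2k}$. By \eqref{eq:small}, the expected number that do so is at most $q^2$. If $\pt u$ is not thin, at least $q^3-q$ do so. Hence $\pt u$ fails to be thin with conditional probability at most $q/(q^2-1)$. By Markov's inequality, (d) fails with probability at most $6q/(q^2-1)<0.19$.
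\end{enumerate}
The four probabilities have sum less than $1$. Fix a choice of the $f_j$ for which all four events occur.

Let $\eta=1$ if $\theta_i\geq2$ for some $i<k$, and let $\eta=0$ otherwise. For the first such $i$, event (b) gives $a_i\geq2t-4-4i$. For each later one $\theta_i\geq2q^2$, and (b) gives $a_i\geq2t-2-4i$. By (a) and \eqref{eq:sum},
\begin{equation}\label{eq:final}
\dim\cD\geq2k(t-k)-2\eta+\dim\cD_k,\qquad
2k(t-k)=\begin{cases}\lceil t^2/2\rceil-8&\text{for even }t,\\ \lceil t^2/2\rceil-5&\text{for odd }t.\end{cases}
\end{equation}

By (c) and (d), more than $0.7\nu$ points are thin for $\cD_k$. As $0.7q^2>21(q+1)$ for $q\geq32$, Lemma \ref{lem:thin} gives $\dim\cD_k\geq9$. So $\dim\cD>\lceil t^2/2\rceil$ if $t$ is odd or $\eta=0$.

If $t$ is even and $\eta=1$, then $\theta_{k-1}\geq2$, and so $\nu>2q^{2t-4-4k}=2q^4$. Lemma \ref{lem:thin} now gives $\dim\cD_k\geq11$, and \eqref{eq:final} again gives $\dim\cD>\lceil t^2/2\rceil$.
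\end{proof}

\section{Maximum Even Codes}\label{sec:maximum}

\subsection{Extending a Block Code}

\begin{lem}\label{lem:parity}
Let $G$ be a Hermitian form on $X_1\oplus X_2$, with $X_1,X_2\neq0$. If $R(G+B)$ has the same parity for all $B\in\cB(X_1,X_2)$, then $G\in\cB(X_1,X_2)$.
\end{lem}

\begin{proof}
After adding a suitable $B$ and choosing bases of $X_1$ and $X_2$, we may assume that $G$ is diagonal. Let $\alpha$ and $\gamma$ be diagonal entries from different blocks, and suppose that $\alpha\neq0$. Insert $\beta$ and $\overline\beta$ in the two positions joining them. If $\gamma=0$, then $\beta=1$ raises the rank by one. If $\gamma\neq0$, then a solution of $\beta\overline\beta=\alpha\gamma$ lowers it by one. Both contradict the hypothesis.
\end{proof}

The next lemma is a special case of a theorem of de Seguins Pazzis on range-compatible maps \cite[Theorem 1.7]{dSP}. We include its short proof.

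\begin{lem}\label{lem:local}
Let $q\geq3$. Let $\Phi:\mathscr H_{q,m}\to\F_{q^2}^m$ be $\F_q$-linear, with $\Phi(xx^\dag)\in\pt x$ for every $x$. Then there is a vector $f$ with $\Phi(E)=Ef$ for all $E$.
\end{lem}

\begin{proof}
After subtracting a map $E\mapsto Ef$, we may assume that $\Phi$ vanishes on diagonal matrices. For distinct unit vectors $e_i,e_j$ and $\beta\in\F_{q^2}$, taking $x=e_i+\beta e_j$ gives
\[
\Phi(\beta e_je_i^\dag+\overline\beta e_ie_j^\dag)=c(\beta)(e_i+\beta e_j)
\]
for some scalar $c(\beta)$. Both $c(\beta)$ and $\beta c(\beta)$ are $\F_q$-linear in $\beta$. Replacing $\beta$ by $\alpha\beta$, with $\alpha\in\F_q\setminus\{0,1\}$, gives $\alpha^2\beta c(\beta)=\alpha\beta c(\beta)$. So $c=0$, and hence $\Phi=0$.
\end{proof}

\begin{prop}\label{prop:extend}
Let $q\geq3$ and let $\cC$ be an even code of order $t\geq3$ and dimension $\lfloor t^2/2\rfloor$. If some $\cC_u$ is a balanced block code, then so is $\cC$.
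\end{prop}

\begin{proof}
Write $V=\pt u\oplus V_1\oplus V_2$ with $\cC_u=\cB(V_1,V_2)$, where $V_1$ has dimension $m$ and $V_2$ has dimension $g-1\geq1$.

Claim 1: $u$ is isotropic.

Suppose that $H\in\cC$ has $H(u,u)\neq0$. Then $R(H)=1+R(G)$, where $G$ is the form $H(x,y)-H(x,u)H(u,y)/H(u,u)$ on $V_1\oplus V_2$. Adding $B\in\cC_u$ to $H$ adds $B$ to $G$, so every $G+B$ has odd rank. By Lemma \ref{lem:parity} we may take $B=-G$, which is a contradiction.

For $H\in\cC$, let $\omega_H$ be the linear form $x\mapsto H(u,x)$ on $V_1\oplus V_2$. The map $H\mapsto\omega_H$ has kernel $\cC_u$, so its image has $\F_q$-dimension $2m$. If $\omega_H(e)=1$, then $H$ is non-degenerate on $\pt{u,e}$, and the orthogonal complement of this line is isometric to $\ker\omega_H$. So when $\omega_H\neq0$, the restriction of $H$ to $\ker\omega_H$ has even rank $R(H)-2$. Write $V_i'=V_i\cap\ker\omega_H$.

Claim 2: each $\omega_H$ vanishes on $V_1$ or on $V_2$.

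Otherwise choose $e_i\in V_i$ with $\omega_H(e_i)=1$, so that $\ker\omega_H=V_1'\oplus V_2'\oplus\pt{e_1-e_2}$. There is a $B\in\cC_u$ with $B(V_1',V_2')=0$ and with any prescribed values of $B(\cdot,e_2)$ on $V_1'$, of $B(\cdot,e_1)$ on $V_2'$, and of $B(e_1,e_2)$. By adding such a $B$ to $H$, we can make $e_1-e_2$ orthogonal to $V_1'\oplus V_2'$ and give it either of the values $0$ and $1$. The two ranks on $\ker\omega_H$ differ by one, which is a contradiction.

A group is not the union of two proper subgroups, so all the $\omega_H$ vanish on the same $V_i$. They form a space of dimension $2m$. After exchanging $V_1$ and $V_2$ if necessary when $t$ is odd, they all vanish on $V_2$, and every linear form on $V_1$ occurs.

Claim 3: each $H\in\cC$ vanishes on $V_1'$ and on $V_2$.

This is clear if $\omega_H=0$. Otherwise $H+B$ has even rank on $V_1'\oplus V_2$ for all $B\in\cC_u$. If $m\geq2$, Lemma \ref{lem:parity} applies. If $m=1$, then $V_1'=0$ and $V_2$ is a point, so a form of even rank on $V_2$ is zero.

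It follows that every codeword vanishes on $U_2=V_2\oplus\pt u$. It also follows that, for $x\in V_1$, the $\F_q$-linear map $H\mapsto H(x,x)$ factors through $H\mapsto H(u,x)$. So there is $w\in\pt x$ with $xx^\dag-wu^\dag-uw^\dag\in\cD$. By linearity, for each Hermitian $E$ with column space in $V_1$ there is $\Phi(E)\in V_1$ with
\[
E-\Phi(E)u^\dag-u\Phi(E)^\dag\in\cD.
\]
This vector is unique, because every linear form on $V_1$ is some $\omega_H$. Hence $\Phi$ is $\F_q$-linear, and Lemma \ref{lem:local} gives $f$ with $\Phi(xx^\dag)=xx^\dag f$. As $uu^\dag\in\cD$, every vector of
\[
U_1=\{x-(f^\dag x)u\mid x\in V_1\}
\]
is isotropic. Thus $V=U_1\oplus U_2$ and $\cC\subseteq\cB(U_1,U_2)$, and the two codes have the same dimension.
\end{proof}

\subsection{The Largest Dimension}

\begin{thm}\label{thm:main}
Let $\cC\subseteq\Her$ be an $\F_q$-linear even code.
\begin{enumerate}
\item If $q\geq4$, then $\dim\cC\leq\lfloor t^2/2\rfloor+11$.
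\item If $q\geq32$, then $\dim\cC\leq\lfloor t^2/2\rfloor$, with equality if and only if $\cC$ is a balanced block code.
\end{enumerate}
\end{thm}

\begin{proof}
We use induction on $t$. For $t=1$ the code is zero. For $t=2$, Proposition \ref{prop:first} gives two isotropic points $P_1,P_2$, so $\cC\subseteq\cB(P_1,P_2)$.

Let $t\geq3$. If \eqref{eq:small} holds, Proposition \ref{prop:eleven} gives the first bound, and Proposition \ref{prop:strict} gives the second with strict inequality. Otherwise some $u$ has $\tau(u)\geq2g-1$, and \eqref{eq:shorten} gives
\[
\dim\cC\leq\dim\cC_u+2m=\dim\cC_u+\lfloor t^2/2\rfloor-\lfloor(t-1)^2/2\rfloor.
\]
Both bounds follow by induction. If $q\geq32$ and $\dim\cC=\lfloor t^2/2\rfloor$, then $\cC_u$ also attains its bound, so it is a balanced block code. By Proposition \ref{prop:extend}, so is $\cC$.
\end{proof}

\subsection{Further Codes for $q=2$}

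The uniqueness statement needs some restriction on $q$. Lemma \ref{lem:local} fails for $q=m=2$, as observed in \cite{dSP}, and this exception leads to the following codes.

\begin{exmp}
Let $q=2$ and $t\geq3$. Let $A$ run through the $2\times(t-2)$ matrices over $\F_4$, write $(w_1,w_2)^T$ for its first column, and consider the matrices
\[
H=\begin{pmatrix}G&A\\A^\dag&0\end{pmatrix},\qquad G=\begin{pmatrix}0&\beta\\\overline\beta&0\end{pmatrix},\qquad\beta=\overline{w_1}+w_2.
\]
They form a code of dimension $4(t-2)$, which equals $\lfloor t^2/2\rfloor$ for $t=3,4,5$.

The rank of $H$ is $2R(A)$ plus the rank of $G$ on $\ker A^\dag$. If $w_1=w_2=0$ then $G=0$. Otherwise $\ker A^\dag\subseteq\pt x$, where $x=(\overline{w_2},\overline{w_1})^T$. Now $G(x,x)$ is the trace of $\beta w_2\overline{w_1}=w_1w_2+\overline{w_1w_2}$. This element lies in $\F_2$, so its trace is zero. Hence the code is even.

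The first three unit vectors are isotropic, and no two of them are orthogonal for every codeword. In a block code, two of any three isotropic vectors lie in the same block. So this code is not a block code.
\end{exmp}

\end{document}
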